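\documentclass[twocolumn,amsmath,amssymb]{revtex4-1}

\begin{document}

\title{Extortion with Estimated Payoffs: A Short Proof for
Zero-Determinant Strategies in Noisy Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zero-determinant (ZD) strategies let one player of a repeated game impose a
linear relation on the long-run payoffs. For the undiscounted iterated
prisoner's dilemma in which each action is misread with probability
$0<\eta<1/2$, Hao, Rong and Zhou found that pinning and weak extortion survive
at low noise, whereas strong extortion does not. We give a short,
self-contained proof. The ZD player replaces the opponent's payoff, which he
cannot see, by an unbiased estimate based on his own action and signal. The
defining equations then decouple, and all the existence questions reduce to
two signs. With the realized reward and punishment normalized to $1$ and $0$,
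a memory-one ZD strategy for the line $s_Y=\kappa s_X+c$, $\kappa\ge0$, exists
exactly when $\delta\le c\le1-\delta-\kappa$, where $\delta$ is an explicit
increasing function of $\eta$. One further identity shows that full
cooperation is the best reply to an extortioner if the expected stage payoffs
satisfy the usual condition $2R>T+S$, and an example shows that this condition
cannot be dropped.
\end{abstract}

\maketitle

\section{Introduction}

Repeated games describe how self-interested agents behave when they expect to
meet again. Since each payoff depends on both players, one might expect that
neither can dictate how the payoffs are related. Press and Dyson showed
otherwise for the iterated prisoner's dilemma \cite{Press}. Their
zero-determinant (ZD) strategies confine the pair of long-run payoffs to a
line. A ZD player can thereby pin the opponent's payoff, as Boerlijst, Nowak
and Sigmund had noticed earlier \cite{Boerlijst}, or claim a fixed multiple of
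every gain that the opponent makes.

Later work removed the determinants from the theory. Akin obtained the linear
relation from a telescoping sum \cite{Akin}. McAvoy and Hauert extended this
approach to general action spaces \cite{McAvoy}, and Ueda and Tanaka extended
it to imperfect public monitoring \cite{UedaTanaka}. Ueda characterized the
existence of ZD strategies under perfect monitoring by a sign condition
\cite{Ueda2022}, and observed that the telescoping argument does not need the
time averages to converge \cite{Ueda2026}.

Private errors of perception make existence a more delicate matter, because a
player can respond only to a signal of what the opponent did. Ely and
V\"alim\"aki built equilibria for such games from strategies that leave the
opponent indifferent \cite{Ely}. Hao, Rong and Zhou introduced ZD strategies
under noise (NZD strategies) \cite{Hao}. Their main result has four parts:
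(i) an NZD strategy enforces a linear payoff relation; (ii) at low noise the
opponent's payoff can be pinned, within a range that narrows as the noise
grows; (iii) strong extortion is impossible at any positive noise level;
(iv) weak extortion is possible at low noise, again in a narrowing range, and
the opponent's best reply is to cooperate fully and earn less than the
extortioner. They used determinants and explored the feasible regions
numerically. Mamiya and Ichinose then determined which memory-one strategies
enforce linear relations \cite{Mamiya2019}, and Mamiya, Miyagawa and Ichinose
found the feasible regions analytically, allowing also for discounting
\cite{Mamiya2021}. The shortest proof that we can assemble from the literature
uses Akin's sum for (i) and follows Ref.~\cite{Mamiya2021} for existence. It
solves a coupled linear system once for pinning and again for extortion, and
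analyzes each resulting family of inequalities.

In this paper we prove (i)--(iv) for the model of Ref.~\cite{Hao}, that is,
for undiscounted play with perception errors of probability $0<\eta<1/2$. The
best-reply statement in (iv) requires the customary condition $2R>T+S$ on the
expected stage payoffs. Reference~\cite{Hao} does not state it, and we show
that the statement can fail without it. Our idea is to correct the opponent's
payoff for the noise once, before any strategy is chosen. The NZD equations
then have their noise-free form, and the existence claims in (ii)--(iv) become
cases of the single inequality (\ref{triangle}). The correction is the
standard unbiased estimator for a randomly flipped bit, familiar from
randomized response \cite{Warner} and from learning with noisy labels
\cite{Natarajan}. The telescoping step is Akin's, the sign test is that of the
noise-free theory \cite{Press,Ueda2022}, and the resulting bounds are
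equivalent to the undiscounted ones in Ref.~\cite{Mamiya2021}. What we
contribute is the shorter proof.

\section{Repeated Game with Perception Errors}

At every stage, players X and Y each choose $C$ or $D$. Each then receives a
private signal, $g$ for ``the opponent cooperated'' or $b$ for ``the opponent
defected''. Given the past and the current actions, each signal is wrong with
probability $\eta\in(0,1/2)$. The two errors may be correlated. In the notation
of Ref.~\cite{Hao}, $\eta=\varepsilon+r$ and $1-2\eta=\tau-r$.

A player's \emph{private outcome} is his own action together with his signal.
The outcomes $Cg,Cb,Dg,Db$ are numbered $1,2,3,4$, and they pay
\begin{equation}
{\bf x}=(1,\,-L,\,1+G,\,0),\qquad G,L>0 .
\end{equation}
If ${\bf z}$ is any function of X's private outcome, its conditional means
given the action profiles $CC,CD,DC,DD$ (X's action first) form the vector
\begin{equation}
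N{\bf z}=\begin{pmatrix}
(1-\eta)z_1+\eta z_2\\ \eta z_1+(1-\eta)z_2\\
(1-\eta)z_3+\eta z_4\\ \eta z_3+(1-\eta)z_4
\end{pmatrix}.
\end{equation}
The linear map $N$ is injective because $\eta\ne1/2$. It fixes
${\bf 1}=(1,1,1,1)$ and ${\bf e}=(1,1,0,0)$, the indicator that X cooperated.
The expected stage payoffs are ${\bf U}_X=N{\bf x}=(R,S,T,P)$ and, by symmetry,
${\bf U}_Y=(R,T,S,P)$, where
\begin{equation}
\begin{aligned}
R&=1-\eta(1+L), & S&=\eta-(1-\eta)L,\\
T&=(1-\eta)(1+G), & P&=\eta(1+G).
\end{aligned}
\end{equation}
These are called $R_E,S_E,T_E,P_E$ in Ref.~\cite{Hao}. We always have $T>R>S$,
since $T-R=(1-\eta)G+\eta L$ and $R-S=(1-2\eta)(1+L)$.

Player X uses a memory-one strategy ${\bf p}\in[0,1]^4$, cooperating with
probability $p_i$ after outcome $i$. Player Y may use any strategy, with any
memory, and the first moves are arbitrary. Average the distribution of the
action profile over the first $n$ stages, and let ${\bf v}$ be any limit point
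as $n\to\infty$. The long-run payoffs are $s_X={\bf v}\cdot{\bf U}_X$ and
$s_Y={\bf v}\cdot{\bf U}_Y$. We say that ${\bf p}$ \emph{enforces} a relation
if it holds for every strategy of Y and every such ${\bf v}$. This covers the
stationary payoffs used in Ref.~\cite{Hao}, as one sees by starting the game
in the stationary distribution.

\section{ZD Strategies from Estimated Payoffs}

Following Ref.~\cite{Hao}, we call ${\bf p}\in[0,1]^4$ an NZD strategy if
\begin{equation}\label{nzd}
N{\bf p}-{\bf e}=\alpha{\bf U}_X+\beta{\bf U}_Y+\gamma{\bf 1}
\end{equation}
with $(\alpha,\beta)\ne(0,0)$. Every term here except ${\bf U}_Y$ is already
the mean of a quantity that X observes. To put ${\bf U}_Y$ in the same form,
let
\begin{equation}\label{delta}
\lambda=\frac{\eta(G+L)}{1-2\eta},\qquad \delta=\eta+(1-\eta)\lambda ,
\end{equation}
and let X credit Y with the amount $y_i$ after his own outcome $i$, where
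\begin{equation}\label{y}
\begin{aligned}
y_1&=1-\delta, & y_2&=y_1+(G+\lambda),\\
y_4&=\delta, & y_3&=y_4-(L+\lambda).
\end{aligned}
\end{equation}
By Eq.~(\ref{delta}), the four components of $N{\bf y}$ are
\begin{equation}\label{check}
\begin{aligned}
1-\delta+\eta(G+\lambda)&=R,\\
1-\delta+(1-\eta)(G+\lambda)&=T,\\
\delta-(1-\eta)(L+\lambda)&=S,\\
\delta-\eta(L+\lambda)&=P .
\end{aligned}
\end{equation}
Thus $N{\bf y}={\bf U}_Y$, which says that ${\bf y}$ is an unbiased estimate of
Y's payoff. Cancelling $N$, we find that Eq.~(\ref{nzd}) is equivalent to
\begin{equation}\label{p}
{\bf p}={\bf e}+\alpha{\bf x}+\beta{\bf y}+\gamma{\bf 1}.
\end{equation}

Let $m_t$ be the probability that X cooperates at stage $t$, and let $f_X^t$
and $f_Y^t$ be the expected payoffs at that stage. Evaluate Eq.~(\ref{p}) at
X's outcome in stage $t$ and take expectations. This gives
\begin{equation}
m_{t+1}-m_t=\alpha f_X^t+\beta f_Y^t+\gamma .
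\end{equation}
The average of the left side over $t=1,\dots,n$ is $(m_{n+1}-m_1)/n$, which
tends to zero. We have proved part (i): \emph{every NZD strategy enforces
$\alpha s_X+\beta s_Y+\gamma=0$.}

We now ask when there is an NZD strategy for a line
\begin{equation}\label{line}
s_Y=\kappa s_X+c,\qquad \kappa\ge0 ,
\end{equation}
that is, one with $(\alpha,\beta,\gamma)=\varphi(\kappa,-1,c)$ for some
$\varphi\ne0$. By Eq.~(\ref{p}), the candidates are
\begin{equation}\label{h}
{\bf p}={\bf e}+\varphi{\bf h},\qquad {\bf h}=\kappa{\bf x}-{\bf y}+c{\bf 1}.
\end{equation}
Equations (\ref{y}) and (\ref{check}) give $y_2>y_1$, $y_4>y_3$ and
$y_2>T>S>y_3$, while $x_2<x_1$, $x_4<x_3$ and $x_2<x_3$. Hence
\begin{equation}\label{order}
h_2<h_1,\qquad h_4<h_3,\qquad h_2<h_3 .
\end{equation}
If ${\bf p}\in[0,1]^4$, then $\varphi h_1,\varphi h_2\le0$ and
$\varphi h_3,\varphi h_4\ge0$. Since $h_2<h_3$, this forces $\varphi>0$, and so
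$h_1\le0\le h_4$. Conversely, if $h_1\le0\le h_4$, then
$h_2<h_1\le0\le h_4<h_3$, and ${\bf p}\in[0,1]^4$ precisely for
$0<\varphi\le1/\max(-h_2,h_3)$. Finally, $h_1=\kappa-1+\delta+c$ and
$h_4=c-\delta$. Therefore \emph{an NZD strategy for the line (\ref{line})
exists if and only if}
\begin{equation}\label{triangle}
\delta\le c\le1-\delta-\kappa .
\end{equation}

For fixed $G$ and $L$, both $\lambda$ and
$\delta=\eta+(G+L)\eta(1-\eta)/(1-2\eta)$ increase strictly with $\eta$ and
tend to zero as $\eta\to0$. The feasible pairs $(\kappa,c)$ thus form a
triangle, which shrinks as the noise grows and is empty once $\delta>1/2$.

\section{Pinning under Perception Errors}

Pinning is the case $\kappa=0$. Inequality (\ref{triangle}) gives part (ii):
\emph{an NZD strategy can pin Y's payoff at $c$ if and only if
$\delta\le c\le1-\delta$.} By Eq.~(\ref{check}),
\begin{equation}\label{inside}
P<\delta,\qquad 1-\delta<R ,
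\end{equation}
so the pinned payoff lies strictly between $P$ and $R$. The range narrows as
$\eta$ grows. It is nonempty exactly when $\delta\le1/2$, or equivalently
$2(2+G+L)\eta(1-\eta)\le1$.

The description by $p_1$ and $p_4$ used in Ref.~\cite{Hao} can be read from
Eq.~(\ref{h}), which says
\begin{equation}
\begin{aligned}
1-p_1&=\varphi(1-\delta-c), & p_2&=p_1-\varphi(G+\lambda),\\
p_4&=\varphi(c-\delta), & p_3&=p_4+\varphi(L+\lambda).
\end{aligned}
\end{equation}
For $\delta<1/2$, the two equations on the left give
$\varphi=(1-p_1+p_4)/(1-2\delta)$ and
\begin{equation}
s_Y=c=\frac{(1-p_1)\,\delta+p_4\,(1-\delta)}{1-p_1+p_4}.
\end{equation}
A point $(p_1,p_4)\ne(1,0)$ of the unit square is feasible exactly when
$p_2\ge0$ and $p_3\le1$. At a fixed point, $\varphi$ and $\lambda$ both increase
with $\eta$, so this feasible region also shrinks with the noise.

\section{Extortion under Perception Errors}

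An extortion strategy with ratio $\chi>1$ and baseline $l$ is an NZD strategy
for the line
\begin{equation}\label{extort}
s_X-l=\chi\,(s_Y-l).
\end{equation}
The extortion is \emph{strong} if $l=P$, and \emph{weak} if $l=P+\Delta$ with
$\Delta>0$. Here $\kappa=1/\chi$ and $c=(1-1/\chi)l$. By inequality
(\ref{triangle}), such a strategy exists if and only if
\begin{equation}\label{range}
\frac{\chi\delta}{\chi-1}\le l\le1-\frac{\chi\delta}{\chi-1}.
\end{equation}
Together with Eq.~(\ref{inside}), this forces $P<l<R$. Part (iii) follows:
\emph{there is no strong extortion strategy for any $\eta\in(0,1/2)$.}

The interval (\ref{range}) also gives the existence claim of part (iv):
\emph{weak extortion with ratio $\chi$ is possible if and only if
$\chi(1-2\delta)\ge1$.} In particular, every $\chi>1$ is available at
sufficiently low noise. In terms of $\Delta$, the interval is
\begin{equation}
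\frac{\delta}{\chi-1}+\eta(L+\lambda)\le\Delta\le
1-\frac{\chi\delta}{\chi-1}-\eta(1+G).
\end{equation}
Its lower end rises with $\eta$ and its upper end falls.

A weak extortioner can lose. If Y always defects, $(s_X,s_Y)$ lies on the
segment from $(P,P)$ to $(S,T)$. The line (\ref{extort}) misses $(P,P)$ because
$l\ne P$, and so $s_Y>s_X$.

If Y always cooperates, then
\begin{equation}\label{allc}
s_X=R+d\,(T-R),\qquad s_Y=R-d\,(R-S),
\end{equation}
where $d$ is the long-run frequency of X's defections. Substitution into
Eq.~(\ref{extort}) yields
\begin{equation}\label{d}
d=\frac{(\chi-1)(R-l)}{(T-R)+\chi(R-S)}>0,
\end{equation}
and hence $s_X>R>s_Y$. These are the payoffs in Eqs.~(18)--(21) of
Ref.~\cite{Hao}, once the product $P_ET_E$ in its Eq.~(19) is corrected to
$R_ET_E$.

To see that Y can do no better, assume $2R>T+S$ and put
\begin{equation}
W=(R-S)(s_X-R)+(T-R)(s_Y-R).
\end{equation}
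Evaluating this affine function at the four action profiles, we find that it
vanishes at $CC$ and $DC$, and that
\begin{equation}
W=-(T-S)\big[(2R-T-S)\,v_{CD}+(R-P)\,v_{DD}\big].
\end{equation}
Thus $W\le0$, with equality exactly when $v_{CD}=v_{DD}=0$. Along the line
(\ref{extort}), the quantities $s_X$, $s_Y$ and $W$ increase strictly together.
This completes part (iv): \emph{if $2R>T+S$ and X uses a weak extortion
strategy, each player's payoff is maximal exactly when Y cooperates with
long-run frequency one, and the maxima are given by Eqs.~(\ref{allc}) and
(\ref{d}).}

The ordering $T>R>P>S$, which is all that Ref.~\cite{Hao} invokes at this
point, would not suffice. Take $G=4$, $L=1$ and $\eta=0.02$, so that
$(R,S,T,P)=(0.96,-0.96,4.9,0.1)$ and $\delta<1/8$. Then $\chi=2$ and $l=1/2$
satisfy inequality (\ref{range}). Full cooperation gives Y less than $R=0.96$.
If Y tosses a fair coin at every stage, the payoff pair lies on the segment
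from $(0,2.93)$ to $(2.5,-0.43)$. This segment meets the line (\ref{extort}) at
$s_Y\approx0.977$, which is larger.

\section{Conclusion and Discussion}

The existence and nonexistence results above rest on one identity,
$N{\bf y}={\bf U}_Y$, and on the signs of $h_1$ and $h_4$. Unlike the proof in
Ref.~\cite{Hao}, the argument uses no transition matrix, determinant or
numerical search, and it assumes neither a unique stationary distribution nor
a memory-one opponent. For part (i) alone we claim no gain over Akin's method.
The gain over the later literature is in the remaining parts.
Reference~\cite{Mamiya2021} solves the NZD equations separately for pinning and
for extortion, determines the signs of the parameters by combining
inequalities, and treats high noise and ratios $0<\chi<1$ in appendices. Here
all of these cases are settled by the paragraph leading to inequality
(\ref{triangle}). That reference also covers discounting, which accounts for
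much of its length and which we have not considered.

Although it is not needed for (i)--(iv), the estimate ${\bf y}$ also shows
quickly that nothing is lost by restricting attention to NZD strategies:
\emph{any memory-one strategy that enforces a line (\ref{line}) has the form
(\ref{h}).} This is a case of the classification in Ref.~\cite{Mamiya2019}. Let
Y cooperate independently with a fixed probability, so that X sees $g$
independently with a probability $z$ that ranges over $[\eta,1-\eta]$. Then X
leaves $C$ with probability $A=z(1-p_1)+(1-z)(1-p_2)$ and leaves $D$ with
probability $B=zp_3+(1-z)p_4$. Put $H_C=zh_1+(1-z)h_2$ and
$H_D=zh_3+(1-z)h_4$. Both increase strictly in $z$, by Eq.~(\ref{order}). The
enforced relation reads $mH_C+(1-m)H_D=0$, where $m$ is X's long-run frequency
of cooperation. This excludes ${\bf p}={\bf e}$, for which $m$ does not depend
on $z$. Hence $A+B>0$ and $m=B/(A+B)$, so $BH_C+AH_D=0$ as polynomials in $z$.
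If $H_D$ were a multiple of $H_C$, the factor would be positive and we would
get $A=B=0$. So $H_C$ and $H_D$ are coprime of degree one, which gives
$A=-\varphi H_C$ and $B=\varphi H_D$ for a constant $\varphi\ne0$. This is
Eq.~(\ref{h}).

The estimate also explains why extortion weakens under noise. After a round in
which he defected and saw $b$, player X must credit Y with $\delta$, which
exceeds $P$, to offset the rounds in which a false $g$ makes him credit her
too little. The condition $p_4\ge0$ then keeps his baseline above $P$. It would
be interesting to see how far unbiased payoff estimates simplify games with
more actions or richer signals, where such an estimate need not be unique.

\end{document}
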